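# Approximation schemes for the minimum sum of radii problem with outliers and lower bounds, and a tight ratio for generalized lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the minimum sum of radii problem with outliers, all but $m$ points of an $n$-point metric space must be assigned to at most $k$ centers, and the sum of the cluster radii is to be minimized. Buchem, Ettmayr, Rosado, and Wiese gave a $(3+\epsilon)$-approximation. They also gave a $(3.5+\epsilon)$-approximation for the case that each center imposes a lower bound on its cluster. Approximation schemes have since been found for the problem without lower bounds.

We give a deterministic $(1+\epsilon)$-approximation with running time $n^{O(\log(1/\epsilon))}$ for the problem with outliers *and* arbitrary lower bounds $L_i$ on the cluster sizes.

For generalized lower bounds, we show that an approximation scheme exists whenever one can efficiently distribute clients among a *constant* number of given centers. Under mild closure assumptions, this condition is also necessary. It holds, for example, for lower bounds on any number of colors and for matroid rank bounds. For arbitrary generalized lower bounds we obtain the ratio $3/2+\epsilon$, and we show that every ratio below $3/2$ is $\mathsf{NP}$-hard.

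## 1 Introduction.

Many clustering tasks ask for a few centers that represent a set of points well. One way to measure this is to charge each center the distance to the farthest point it serves, and to add up the charges. Two side conditions arise often. Some points are noise and should be left out. Also, a cluster should not be too small, for instance because its members must stay anonymous.

Formally, the input consists of a metric space $(X,d)$ with $n$ points and integers $k$ and $m$. A solution opens at most $k$ centers $i\in X$ and gives them pairwise disjoint clusters $Z_i\subseteq X$, which together miss at most $m$ points. Its cost is $\sum_i\max_{j\in Z_i}d(i,j)$. This is *Minimum Sum of Radii with Outliers*. With *lower bounds*, each open center $i$ also needs $|Z_i|\ge L_i$.

With *generalized lower bounds*, introduced by Buchem, Ettmayr, Rosado, and Wiese [2], an open center needs $Z_i\in\mathcal X_i$. Here $\mathcal X_i\subseteq 2^X$ is closed under taking supersets, and $\mathcal X_i=\emptyset$ forbids opening $i$. Write $B(i,r)=\{j\in X:d(i,j)\le r\}$. As in [2], we are given the least radius $d_i$ with $B(i,d_i)\in\mathcal X_i$, where $d_i=\infty$ if there is none.

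Without outliers and lower bounds, Charikar and Panigrahy [3] obtained the ratio $3.504+\epsilon$, and Friggstad and Jamshidian [5] obtained $3.389$. Buchem et al. [2] reached $3+\epsilon$, even with outliers. Recently, Grandoni, Gupta, and Yadav [8] found a randomized polynomial-time approximation scheme (PTAS) for $m=0$. Feng, Jin, Fan, Li, Huang, and Feng [4] then gave a deterministic PTAS for all $m$, with running time $n^{O(\log(1/\epsilon))}$.

These schemes compute a cover by balls. With lower bounds a cover is not enough, because overlapping balls compete for the same clients. For this setting, Ahmadian and Swamy [1] obtained the ratios $3.83$ without outliers and $12.365$ with outliers. Buchem et al. [2] lowered both to $3.5+\epsilon$, also for generalized lower bounds. We know of no better published ratio.

### 1.1 Our contribution.

We determine the approximability of the problem with outliers and lower bounds; see Table 1. Our algorithms are deterministic, and the listed ratios hold without violating $k$, $m$, or any lower bound.

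| Lower bounds (outliers allowed) | Previous ratio | This paper |
|---|---|---|
| cluster sizes $L_i$ | $3.5+\epsilon$ [2] | $\mathbf{1+\epsilon}$ (Theorem 6) |
| any number of colors, polynomially bounded weights | $3.5+\epsilon$ [2] | $\mathbf{1+\epsilon}$ (Corollary 14) |
| matroid ranks | $3.5+\epsilon$ [2] | $\mathbf{1+\epsilon}$ (Corollary 14) |
| arbitrary generalized lower bounds | $3.5+\epsilon$ [2] | $\mathbf{3/2+\epsilon}$, tight (Theorems 12, 15) |

*Table 1: Polynomial-time approximation ratios.*

Our first result is a PTAS for lower bounds $L_i$ with running time $n^{O(\log(1/\epsilon))}$. For $L_i=0$ it gives the guarantee of [4] quoted above, and we claim nothing new for that case. Under the $k$-Orthogonal Vectors Hypothesis, the order of the exponent is optimal already without lower bounds [4, Theorem 1.2]. The hidden constants are very large.

The algorithm builds on the framework of Feng et al. [4]. They split $X$ recursively, let regions share a few balls, and stop once a slightly enlarged ball contains a whole region. Their analysis concerns an optimal ball cover, in which any point may become a center. We state the decomposition for abstract families of disjoint clusters that satisfy one sparsity inequality, and we prove it in full. Our analysis changes a solution only by merging clusters into a center that is already open, which preserves lower bounds.

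For generalized lower bounds, counting clients no longer suffices. With many colors, a partial cluster has exponentially many relevant states. Our second result avoids storing them. We prove that some near-optimal solution falls apart into *bundles* of $O_\epsilon(1)$ centers, where each bundle satisfies its lower bounds inside a private set of points, its *core*. The dynamic program then only has to keep the cores disjoint. This gives a PTAS whenever the assignment problem for constantly many centers is tractable (Theorem 11). Theorem 16 is a converse.

Finally, bundles with a single center require no knowledge beyond the values $d_i$. They lose a factor of at most $3/2$, and Appendix A shows that no polynomial-time algorithm does better unless $\mathsf P=\mathsf{NP}$.

### 1.2 Other related work.

Gibson et al. [7] proved that Minimum Sum of Radii is $\mathsf{NP}$-hard, and used recursive partitions to obtain a quasi-polynomial approximation scheme. Grandoni et al. [9] gave an approximation scheme parameterized by $k$. With running time exponential in $k$, Gadekar [6] obtained the ratio $2+\epsilon$ for a uniform lower bound, and $8/3+\epsilon$ for mergeable constraints.

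Our cores extend an idea of Ahmadian and Swamy [1], who certify lower bounds by disjoint balls. Replacing a connected set of balls by a single ball is the main rounding step of [2]. The doubling radii in Theorem 16 come from the reductions in [6, 7].

## 2 $(1+\epsilon)$-approximation algorithm with outliers and lower bounds.

Let $0<\epsilon\le1/2$, and let $\mathrm{OPT}$ be the optimal cost of the instance, which we assume to be feasible. A solution of cost zero consists of singleton clusters, so it is easy to find if it exists. Hence assume $\mathrm{OPT}>0$. Logarithms have base 2.

We start with a standard rounding step (compare [8]). It also applies to generalized lower bounds.

**Lemma 1.** *For ratios up to $4$, we may assume, losing a factor $1+\epsilon$, that all distances are integers bounded by a power of two $\Delta=O(n^2/\epsilon)$. Every ball of the new metric is a ball of the old one with the same center.*

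*Proof.* Guess the largest radius $R$ of an optimal solution, so that $R\le\mathrm{OPT}\le nR$. Let $\eta=\epsilon R/n$, and let $\Delta$ be the least power of two that is at least $8n^2/\epsilon$. Then $d'=\min\{\lceil d/\eta\rceil,\Delta\}$ is a metric whose balls are balls of $d$. Its optimum satisfies
$$\mathrm{OPT}'\le \mathrm{OPT}/\eta+n\le(1+\epsilon)\mathrm{OPT}/\eta<\Delta/4 .$$
Thus a solution of $d'$-cost at most $4\,\mathrm{OPT}'$ uses no truncated distance. Its true cost is therefore at most $\eta$ times its $d'$-cost. ∎

A *pair* is a tuple $(i,r)$ with $r=d(i,j)$ for some $j\in X$. Whenever we choose a radius for $i$, we round it down to such a value. This does not change the ball.

All our algorithms solve the following problem.

**Definition 2.** A *bundle* $b$ has a *core* $K_b$ and a *body* $Y_b$ with $K_b\subseteq Y_b\subseteq X$, a *demand* $L_b$, an integer *size* $\kappa_b\ge1$, and a *cost* $c_b\ge0$.

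A *packing* consists of pairwise disjoint nonempty clusters $Z\subseteq X$, each labeled by a bundle $b$ with
$$K_b\subseteq Z\subseteq Y_b\qquad\text{and}\qquad |Z|\ge L_b .$$
The sizes of the labels must sum to at most $k$, and at most $m$ points may lie in no cluster. The cost $c(Z)$ of a cluster is the cost of its label, and the packing costs $\sum_Zc(Z)$.

For $h\ge1$, a set $\mathcal B$ of bundles is *$h$-flexible* if each $b\in\mathcal B$ satisfies the following.

- **F1.** $\operatorname{diam}(Y_b)\le2c_b$.
- **F2.** For each $s\ge0$, some bundle in $\mathcal B$ has the same core, demand, and size as $b$, costs at most $c_b+hs$, and has a body containing all points within distance $s$ of $Y_b$.
- **F3.** For each $U$ with $Y_b\subseteq U\subseteq X$, some $b'\in\mathcal B$ has $K_{b'}\subseteq K_b$, $Y_{b'}\supseteq U$, $L_{b'}\le L_b$, $\kappa_{b'}=1$, and $c_{b'}\le\operatorname{diam}(U)$.

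We will compute a packing by splitting $X$ recursively.

**Definition 3.** A family of pairwise disjoint nonempty clusters $Z$ with costs $c(Z)\ge0$ is *sparse* if:

- **S1.** $\operatorname{diam}(Z)\le2c(Z)$ for each cluster $Z$.
- **S2.** For each nonempty $S\subseteq X$ and each $x\ge0$, the clusters of cost at most $x$ that meet $S$ have total cost at most $\operatorname{diam}(S)+4x$.

A cluster *crosses* $S$ if it meets $S$ and is not contained in $S$. A *split* $(S,S_1,S_2)$ is a partition of $S$ into two nonempty sets. A *split tree* is a binary tree of sets with root $X$ and singleton leaves, in which each inner node forms a split with its children.

We prove the next lemma in Appendix B. Note that its algorithm does not know the sparse family.

**Lemma 4.** *In deterministic time $(n\Delta)^{O(1)}$ we can compute a set $\mathcal D$ of splits with the following property. For every sparse family there is a split tree, using only splits from $\mathcal D$, such that for each of its splits $(S,S_1,S_2)$ at most $2^{25}$ clusters of cost at most $\operatorname{diam}(S)$ cross $S_1$ or $S_2$.*

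In Subsections 2.1 and 2.2 we derive the following from it.

**Lemma 5.** *Let $\mathcal B$ be an $h$-flexible set of bundles that admits a packing. In deterministic time $(n\Delta)^{O(1)}(n|\mathcal B|)^{O(\log(h/\epsilon))}$ we can compute a packing whose cost is at most $1+\epsilon$ times the minimum.*

This yields our first result.

**Theorem 6.** *For every $0<\epsilon\le1/2$ there is a deterministic $(1+\epsilon)$-approximation algorithm with running time $n^{O(\log(1/\epsilon))}$ for Minimum Sum of Radii with outliers and lower bounds $L_i$.*

*Proof.* For each pair $(i,r)$, create a bundle with empty core, body $B(i,r)$, demand $L_i$, size $1$, and cost $r$. These at most $n^2$ bundles are $1$-flexible. F1 is the triangle inequality, F2 holds with radius $r+s$, and F3 holds with radius $\max_{j\in U}d(i,j)$ because $i\in U$.

The nonempty clusters of a solution form a packing of the same cost. Conversely, a packing becomes a solution of no larger cost once we unite clusters with the same center. Apply Lemmas 1 and 5, and rescale $\epsilon$. ∎

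### 2.1 A packing with few crossing clusters.

Let $w=2^{25}+9\lceil\log(h/\epsilon)\rceil$.

**Lemma 7.** *There are a packing of cost at most $1+\epsilon$ times the minimum and a binary tree with root $X$ and splits from $\mathcal D$ such that each node is crossed by at most $w$ clusters, and each leaf meets at most $w+1$ clusters.*

*Proof.* Take a packing of minimum cost. We first show that its clusters are sparse. S1 follows from F1.

For S2, suppose some clusters of cost at most $x$ meet $S$, and let $U$ be the union of the bodies of all these clusters. By F1, $\operatorname{diam}(U)\le\operatorname{diam}(S)+4x$. Apply F3 to one of their labels and to $U$. The resulting bundle is a valid label for the union of these clusters. By minimality, their total cost is at most $\operatorname{diam}(U)$.

Take the split tree from Lemma 4. Call a node $S$ *final* if it is a singleton or meets a cluster $Z$ with $c(Z)\ge(h/\epsilon)\operatorname{diam}(S)$. Delete all proper descendants of final nodes.

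Consider a remaining split $(S,S_1,S_2)$, and let $\delta=\operatorname{diam}(S)>0$. Every cluster meeting $S$ costs less than $h\delta/\epsilon$. For $x\in\{2\delta,4\delta,\dots\}$, the clusters meeting $S$ with cost in $(x/2,x]$ have total cost at most $4.5x$ by S2. So there are at most $9$ of them. Together with Lemma 4, at most $w$ clusters cross $S_1$ or $S_2$.

Now we modify the packing. For each leaf $S$ that meets a cluster, choose as its *host* a cluster $Z$ meeting $S$ with $c(Z)\ge(h/\epsilon)\operatorname{diam}(S)$. Merge all other clusters contained in $S$ into the host. The leaves are disjoint, so no host is itself merged away.

Every point added to a host $Z$ lies within distance $\epsilon c(Z)/h$ of the original $Z$. By F2, the enlarged host has a valid label of cost at most $(1+\epsilon)c(Z)$, however many leaves it hosts. Thus we obtain a packing of the claimed cost.

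Each surviving cluster meets the same leaves as before, so it crosses the same nodes. A leaf now meets only its host and clusters that cross it. ∎

### 2.2 Computing a packing.

*Proof of Lemma 5.* A *partial packing* of $S$ consists of pairwise disjoint nonempty sets $Z\subseteq S$. Each is labeled by a bundle $b$ with $K_b\cap S\subseteq Z\subseteq Y_b$, and is marked *open* or *closed*. A closed set must also satisfy $K_b\subseteq S$ and $|Z|\ge L_b$. The cost of a partial packing is the total cost of its closed sets. Its *signature* consists of:

- the multiset of tuples $(b,|Z|)$ over the open sets;
- the sum of $\kappa_b$ over the closed sets, which we require to be at most $k$;
- the number of points of $S$ that lie in no set.

We process $X$ and the sets occurring in $\mathcal D$ by increasing cardinality. For each such set $S$ and each signature with at most $w$ open sets, we store the cheapest partial packing produced by the following two rules.

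*Direct rule.* Enumerate all lists of at most $w+1$ labels, each with a cardinality and a mark, and test whether $S$ has a partial packing with exactly these data. The conditions on closed sets can be read off the list. The sets $K_b\cap S$ must be pairwise disjoint and no larger than their prescribed cardinalities. Filling them up with other points of $Y_b\cap S$ is a bipartite matching problem.

*Join rule.* For each split $(S,S_1,S_2)\in\mathcal D$, take any stored partial packings of $S_1$ and $S_2$. In all possible ways, match some open sets of the first with equally labeled open sets of the second, unite the matched sets, and then close some open sets. Keep the result if it is a partial packing of $S$.

In the join rule, a united set is always valid as an open set. An unmatched open set from $S_1$ is valid exactly if $K_b\cap S_2=\emptyset$, and symmetrically for $S_2$. Whether a set may be closed depends only on $S$, its label, and its cardinality. Hence the possible outcome signatures, and the costs added, depend only on the split and the two input signatures.

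Take the packing and the tree of Lemma 7. Restrict the packing to a node $S$, marking exactly the clusters that cross $S$ as open. We claim that we store a partial packing of $S$ with the same signature and no larger cost. At a leaf this follows from the direct rule. At an inner node it follows by induction from the join rule: match the two parts of each cluster that meets both children, and close it if it lies inside $S$.

We return the cheapest entry for $X$ with no open set and at most $m$ unused points. A partial packing has at most $n$ sets. So there are $(n|\mathcal B|)^{O(w)}$ signatures per set and $(n|\mathcal B|)^{O(w)}$ applications of the rules per set or split. ∎

## 3 Approximation algorithms for generalized lower bounds.

We access the families $\mathcal X_i$ only through the following problem.

**Definition 8.** In the *$h$-assignment problem* we are given a set $I\subseteq X$ of at most $h$ centers and a set $A_i\subseteq X$ for each $i\in I$. We must find pairwise disjoint sets $Z_i\subseteq A_i$ with $Z_i\in\mathcal X_i$, or report that none exist. Pairs $(i,q_i)_{i\in I}$ are *servable* if such sets exist for $A_i=B(i,q_i)$.

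Call a set of pairs *connected* if the intersection graph of their balls is connected. Its *components* are those of this graph.

We define a set $\mathcal B_h$ of $n^{O(h)}$ bundles. Take any servable pairs $(i,q_i)_{i\in I}$ with $1\le|I|\le h$, and any connected pairs $(i,r_i)_{i\in I}$ with $r_i\ge q_i$. We call the $q_i$ *inner* radii and the $r_i$ *outer* radii. They define the bundle
$$K_b=\bigcup_{i\in I}B(i,q_i),\qquad Y_b=\bigcup_{i\in I}B(i,r_i),\qquad L_b=0,\qquad \kappa_b=|I|,\qquad c_b=\sum_{i\in I}r_i .$$

**Lemma 9.** *The set $\mathcal B_h$ is $h$-flexible. Given the sets that witness servability, we can turn any packing into a feasible solution of no larger cost in polynomial time.*

*Proof.* F1 follows from connectivity. For F2, add $s$ to every outer radius. For F3, keep a single center $i\in I$ with its inner radius, and give it the outer radius $\max_{j\in U}d(i,j)$.

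Let $Z$ be a cluster with label $b$. Give each center $i$ of $b$ its witnessing set, which lies in $B(i,q_i)\subseteq K_b\subseteq Z$. Assign every other point of $Z$ to a center of $b$ whose outer ball contains it. If a center occurs in several labels, unite its sets. Since $\mathcal X_i$ is closed under supersets, all lower bounds hold. ∎

The key fact is that small bundles lose little. We prove it in Subsection 3.1.

**Lemma 10.**

1. *The set $\mathcal B_1$ admits a packing of cost at most $\frac32\mathrm{OPT}$.*
2. *For $h=\lceil(1/\epsilon)^{2/\epsilon}\rceil$, the set $\mathcal B_h$ admits a packing of cost at most $(1+\epsilon)\mathrm{OPT}$.*

We can list $\mathcal B_h$ by solving $n^{O(h)}$ instances of the $h$-assignment problem. After rescaling $\epsilon$, Lemmas 1, 5, 9, and 10 give the following.

**Theorem 11.** *Consider any class of generalized lower bounds for which the $h$-assignment problem is solvable in polynomial time for every fixed $h$. Then Minimum Sum of Radii with outliers and these lower bounds has a deterministic PTAS.*

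For $h=1$ no assumption is needed. A single pair is servable exactly if its ball belongs to $\mathcal X_i$, and then the ball itself is a witness. The value $d_i$ decides this, also after Lemma 1.

**Theorem 12.** *For every $0<\epsilon\le1/2$ there is a deterministic $(3/2+\epsilon)$-approximation algorithm with running time $n^{O(\log(1/\epsilon))}$ for Minimum Sum of Radii with outliers and arbitrary generalized lower bounds. It uses only the values $d_i$.*

### 3.1 Breaking an optimal solution into bundles.

**Lemma 13.** *Let $C$ be a connected set of pairs with total radius $\sigma$. Then there is a pair $(i,q)\in C$ such that $B(i,\sigma+\min\{q,\sigma-q\})$ contains all balls of $C$.*

*Proof.* Take a spanning tree of the intersection graph, with the radii as vertex weights, and let $(i,q)$ be a weighted centroid. Each subtree left after deleting it has weight at most $\sigma/2$, and also at most $\sigma-q$. Following the tree from $(i,q)$, we reach any point in a ball of $C$ within distance
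$$q+2\min\{\sigma/2,\ \sigma-q\}=\sigma+\min\{q,\ \sigma-q\}. \qquad∎$$

*Proof of Lemma 10.* Let $\mathcal O$ be the set of pairs of an optimal solution. Every subset of $\mathcal O$ is servable.

It suffices to find bundles of the claimed total cost and of total size at most $|\mathcal O|$, whose cores are pairwise disjoint and whose bodies cover all balls of $\mathcal O$. Indeed, we can then give each bundle its core, and give each other covered point to a bundle whose body contains it.

For a connected set $C\subseteq\mathcal O$, Lemma 13 provides a bundle with one center $i$, inner radius $q$, and outer radius at most $\sigma+\min\{q,\sigma-q\}\le\frac32\sigma$. We call this *collapsing* $C$. Collapsing every component of $\mathcal O$ proves part 1.

For part 2, we repeatedly take a component $C$ of the pairs that remain in $\mathcal O$. Let $r_1\ge r_2\ge\dots$ be its radii. Put $r_{|C|+1}=0$ and $\sigma_t=r_1+\dots+r_t$.

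**Case 1:** Some $t$ with $1\le t\le\min\{h,|C|\}$ satisfies $2t\,r_{t+1}\le\epsilon\sigma_t$.

Make one bundle from each component of the $t$ largest pairs, with inner radii $r_a$ and outer radii $r_a+2r_{t+1}$. These bundles cost at most $(1+\epsilon)\sigma_t$ in total. Remove the $t$ pairs from $\mathcal O$. Also remove every remaining pair whose ball meets one of theirs. Such a pair belongs to $C$ and has radius at most $r_{t+1}$, so its ball lies in one of the new bodies.

**Case 2:** There is no such $t$.

Then $|C|>h$, since otherwise $t=|C|$ would qualify. For $t=1,\dots,h$, Bernoulli's inequality gives
$$\sigma_{t+1}\ge\Big(1+\frac{\epsilon}{2t}\Big)\sigma_t\ge\Big(1+\frac1t\Big)^{\epsilon/2}\sigma_t .$$
Thus the total radius $\sigma$ of $C$ is at least $(h+1)^{\epsilon/2}r_1\ge r_1/\epsilon$. Collapse $C$, at cost at most $\sigma+r_1\le(1+\epsilon)\sigma$, and remove $C$ from $\mathcal O$.

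In both cases the new bundles cover the removed balls. They use no more centers than the removed pairs, and cost at most $1+\epsilon$ times as much. Their cores are disjoint from each other and from every ball that remains in $\mathcal O$. Later cores are unions of such remaining balls, so all cores are pairwise disjoint. ∎

### 3.2 Colors, weights, and matroids.

In the *colored* setting of [2], each point has one color and a nonnegative weight. An open center $i$ needs weight at least $L_{i,c}$ from each color $c$. We allow the number of colors to be part of the input, and the weight of a point to depend on the center.

**Corollary 14.** *Minimum Sum of Radii with outliers has a deterministic PTAS*

1. *in the colored setting with polynomially bounded integer weights;*
2. *if $\mathcal X_i=\{Z:\operatorname{rank}_i(Z)\ge L_i\}$, where each center $i$ has its own matroid on $X$, given by an independence oracle.*

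*In the colored setting with arbitrary weights, for any fixed $\epsilon,\delta>0$ we can compute in polynomial time a clustering of cost at most $(1+\epsilon)\mathrm{OPT}$ that meets every lower bound up to a factor $1-\delta$.*

*Proof.* We solve the $h$-assignment problem and apply Theorem 11.

In the first setting, different colors do not interact. For each color, scan its points and maintain all reachable vectors of $h$ weight sums. For fixed $h$ there are polynomially many.

In the second setting, restrict the matroid of $i$ to $A_i$ and truncate it to rank at most $L_i$. The required sets exist exactly if the union of these matroids has rank $\sum_{i\in I}L_i$. The matroid union algorithm decides this and finds the sets in polynomial time [13, Chapter 42].

For arbitrary weights, consider each bound $L=L_{i,c}>0$. Replace the weight $\omega$ of each point of color $c$ at center $i$ by $\lceil n\min\{\omega,L\}/(\delta L)\rceil$, and replace the bound by $n/\delta$. Every set that met the old bound meets the new one. Rounding up adds at most $n$ to a sum, so every set that meets the new bound has old weight at least $(1-\delta)L$. Now apply part 1. ∎

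## A Barrier of $3/2$

We show that the ratio in Theorem 12 is best possible and that the assumption in Theorem 11 is needed.

**Theorem 15.** *With generalized lower bounds, every approximation ratio below $3/2$ is $\mathsf{NP}$-hard. This holds for $k=2$, $m=0$, and weighted points of a single color.*

*Proof.* Take an instance of Partition with items $U$ of total weight $T>0$. Add points $i_1,i_2,g_1,g_2$ of weight zero. Join each $i_a$ to $g_a$ and to all of $U$ by unit edges, and take the shortest-path metric. The points $i_1$ and $i_2$ get the lower bound $T/2$. All other points get $T+1$, so they cannot be opened.

If $U$ splits into halves of equal weight, two clusters of radius $1$ are feasible. Otherwise only one center $i_a$ can be opened, and it must serve $g_{3-a}$ at distance $3$. ∎

Call a class of generalized lower bounds *closed* if it allows any metric, any placement of its families at centers, the trivial families $\emptyset$ and $2^X$, and additional points that all families ignore.

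**Theorem 16.** *For a closed class, there is a PTAS if and only if the $h$-assignment problem is solvable in polynomial time for every fixed $h$.*

*Proof.* One direction is Theorem 11. For the other, take an instance with sets $A_1,\dots,A_h$ over a ground set $U$. Let $q=h+1$ and $A_q=U$.

For $a=1,\dots,q$, add points $i_a$ and $g_a$. Join $i_a$ to $g_a$ and to all of $A_a$ by edges of length $2^a$. Use shortest-path distances, truncated at $2^{q+1}$. The points $i_1,\dots,i_h$ get the given families, ignoring the new points. The point $i_q$ accepts every set, and no other point can be opened. Set $k=q$ and $m=0$.

An assignment yields a solution of cost $\sum_a2^a=2^{q+1}-2$. To obtain it, add $i_a$ and $g_a$ to the cluster of $i_a$, and give the unused points of $U$ to $i_q$.

Conversely, take a solution of cost at most $2^{q+1}-2$. It uses no truncated distance. We show by downward induction that $i_a$ serves $g_a$. If this holds for all larger indices, their radii are at least $2^{a+1},\dots,2^q$, which leaves only $2^{a+1}-2$ of the budget. Serving $g_a$ from $i_b$ with $b\ne a$ needs radius at least $2^b+2^{a+1}$, which is unaffordable. Hence each $i_a$ has radius exactly $2^a$, and its clients in $U$ lie in $A_a$. This is an assignment.

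All distances are even, and $(1+2^{-q})(2^{q+1}-2)<2^{q+1}$. So a $(1+2^{-q})$-approximation finds an assignment whenever one exists. ∎

## B Proof of Lemma 4

The plan of this proof is due to Feng et al. [4]. They choose dense pivots on auxiliary sets, keep new cuts away from balls that were cut earlier, and derandomize with expander walks and hitting sets. We carry this plan out for arbitrary sparse families. Geometrically distributed radii go back to Linial and Saks [12].

Fix $W=2^{24}$ and $Q=2^{26}$. Let $N=\Delta^2$ and $\Theta=\{0,\frac1N,\dots,\frac{N-1}N\}$. We use two known tools.

**Hitting sets [11].** Given a finite alphabet $\Sigma$, a dimension $s$, and $\nu>0$, one can construct in time polynomial in $|\Sigma|$, $s$, and $1/\nu$ a subset of $\Sigma^s$ that meets every product $\Sigma_1\times\dots\times\Sigma_s\subseteq\Sigma^s$ of size at least $\nu|\Sigma|^s$.

**Expanders [10, Section 8].** There is an explicit regular multigraph of constant degree on $\Delta^2$ vertices whose nontrivial random-walk eigenvalues have absolute value at most an absolute constant $\lambda<1$.

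Identify the vertices of this graph with $\Theta$. For $M\ge2$, let $\Gamma_M(\theta)$ list the endpoints of all walks of length $\tau=O(\log M)$ from $\theta$, where $\lambda^{2\tau}\le1/(64M^5)$. This list has $D_M=M^{O(1)}$ entries. It *estimates* a set $T\subseteq\Theta$ if the fraction of its entries in $T$ is within $1/(4M)$ of $|T|/N$.

For uniform $\theta$, the mean squared error of this fraction is at most $\lambda^{2\tau}$. By Chebyshev's inequality,
$$\Pr_\theta[\Gamma_M(\theta)\text{ does not estimate }T]\le\frac1{4M^3}.\tag{1}$$

### B.1 Computing the splits

**Cells.** We build a tree of *cells* $\alpha=(A,\rho)$ with $\operatorname{diam}(A)\le\rho$. The root is $(X,\Delta)$. Cells with $\rho<1$ are leaves, and their sets are singletons.

For any other cell, let $u=\rho/16$ and $A^1=A$. For $p=1,2,\dots$, as long as $A^p\ne\emptyset$, choose a *pivot* $v_p\in A^p$ maximizing $|A^p\cap B(v_p,u)|$, and set $A^{p+1}=A^p\setminus B(v_p,u)$. The $p$-th child of $\alpha$ is
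$$\alpha_p=\big(A^p\cap B(v_p,4u),\ \rho/2\big).$$

Thresholds $t_p\in[u,4u]$ *carve* a set $S\subseteq A$ into pieces $C_p$ by
$$R_1=S,\qquad C_p=R_p\cap B(v_p,t_p),\qquad R_{p+1}=R_p\setminus C_p .$$
Since $R_p\subseteq A^p$, the pieces partition $S$, and $C_p$ lies in the set of $\alpha_p$.

**Stages.** There is one *stage* for each $J\in\{1,2,4,8,\dots\}$. Its parameters are $M=2^J$ and $\omega=u/J$. Pivot $p$ belongs to the first stage with $M\ge p$, and we ignore stages without pivots. Thus a stage has at most $M$ pivots. The product of the values $M$ over all stages up to that of $p$ is at most $(2p)^4$.

Each stage has $M^5$ *base vectors* $\beta$, with one entry $\beta_p\in\{0,\dots,J\}$ per pivot. To obtain one, take a polynomial of degree at most four over the field with $M$ elements. Evaluate it at a different element for each pivot, and count the leading zeros among the $J$ bits of the value. For a uniformly chosen polynomial, the entries are 5-wise independent, and $\Pr[\beta_p\ge i]=2^{-i}$ for $0\le i\le J$.

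A *symbol* of the stage is a triple
$$(y,e,z)\in\{1,\dots,M^4\}\times\{1,\dots,D_M\}\times\{0,\dots,Q-1\}.$$
Put $g=\lfloor\log_4(M^4/y)\rfloor$. For a uniform symbol, $\Pr[g\ge i]=4^{-i}$ for $0\le i\le2J$. Given a *seed* $\theta\in\Theta$, let $\theta'$ be the $e$-th entry of $\Gamma_M(\theta)$. The symbol then gives pivot $p$ the threshold
$$t_p=\begin{cases}u+(\beta_p+g+\theta')\,\omega&\text{if }\beta_p+g<2J,\\[2pt] 3u+(z+\theta')\,u/Q&\text{otherwise.}\end{cases}$$
For each stage, we construct a hitting set of symbol vectors with one coordinate per pivot and $\nu=M^{-\gamma}$. The absolute constant $\gamma$ is fixed in Lemma 19. This hitting set has size $M^{O(1)}$.

**Enumeration.** A *state* $(\alpha,S,\theta)$ consists of a cell $\alpha=(A,\rho)$, a set $S\subseteq A$, and a seed. We start with the root cell, $S=X$, and every seed.

For each state whose cell is not a leaf, and for each pivot $p$, we try all ways to choose a base vector and a member of the hitting set in every stage up to that of $p$. Each choice determines $t_1,\dots,t_p$. We add $(R_p,C_p,R_{p+1})$ to $\mathcal D$ if it is a split. We also create the state $(\alpha_p,C_p,\theta')$ for every $\theta'\in\Gamma_M(\theta)$, where $M$ belongs to the stage of $p$.

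**Lemma 17.** *The enumeration takes time $(n\Delta)^{O(1)}$.*

*Proof.* The numbers $|A^p\cap B(v_p,u)|$ are nonincreasing and sum to $|A|$, so the $p$-th is at most $|A|/p$. Consider a cell four levels below $\alpha$ that is reached through $\alpha_p$. Its set lies in $A^p$ and has diameter at most $u$. By the choice of $v_p$, it has at most $|A|/p$ points.

Hence the child indices $p_0,p_1,\dots$ along any path from the root have product at most $n^7$. Indeed, the last three are at most $n$ each, and the product of the others telescopes to at most $n^4$. A path has at most $\log\Delta+1$ steps, so $\prod_i(2p_i)\le2\Delta n^7$.

For its $p$-th pivot, a state creates at most $(2p)^c$ states and splits, where $c$ is an absolute constant. Since $\sum_{p\ge1}(2p)^{-2}<1/2$, the number of states is at most
$$N\sum_{\text{paths}}\prod_i(2p_i)^c\le N(2\Delta n^7)^{c+2}\sum_{\text{paths}}\prod_i(2p_i)^{-2}\le2N(2\Delta n^7)^{c+2}.$$
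Each state takes polynomial time, because $M\le4n^2$. ∎

### B.2 Carving one cell

Fix a sparse family and a cell $\alpha=(A,\rho)$ that is not a leaf. Let $\mathcal Z_\alpha$ be the set of clusters $Z\subseteq A$ with $c(Z)\le\rho$. By S1 and S2,
$$\sum_{Z\in\mathcal Z_\alpha}\operatorname{diam}(Z)\le10\rho=160u.\tag{2}$$

Write $d(v_p,Z)=\min_{x\in Z}d(v_p,x)$. The ball $B(v_p,t)$ contains some but not all points of $Z$ exactly if $t$ lies in
$$I_p(Z)=\big[\,d(v_p,Z),\ \max_{x\in Z}d(v_p,x)\big).$$
This interval has integer length at most $\operatorname{diam}(Z)$.

The thresholds $u+(j+\theta')\omega$ with $\theta'\in\Theta$ form *window* $j$, for $0\le j<2J$. Together the windows form an arithmetic progression with step $\omega/N$, which is the reciprocal of an integer. Therefore
$$I_p(Z)\text{ contains at most }N\operatorname{diam}(Z)/\omega\text{ of these thresholds.}\tag{3}$$
Moreover, $I_p(Z)$ meets no window before $j_p(Z)=\max\{0,\lfloor(d(v_p,Z)-u)/\omega\rfloor\}$.

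For a base vector $\beta$, let $E_p(Z)$ be the event that $\beta_q\le j_q(Z)$ for all pivots $q<p$ in the stage of $p$. Define
$$\xi_p=\sum_{Z\in\mathcal Z_\alpha}\frac{\operatorname{diam}(Z)}{\omega}\cdot4^{-\max\{0,\,j_p(Z)-\beta_p\}}\cdot\mathbf 1[E_p(Z)] .$$
This quantity will bound the chance that pivot $p$ cuts a cluster that no earlier pivot has reached.

**Lemma 18.** *Each stage has a base vector with $\sum_p\xi_p\le4800J$, where the sum runs over the pivots of the stage.*

*Proof.* Choose $\beta$ at random and fix $Z$. Let $\pi_p=\Pr[\beta_p>j_p(Z)]\le1/2$, and let $\Lambda_p$ be the sum of $\pi_q$ over the pivots $q<p$ of the stage.

For $j\le J$,
$$\mathbb E\big[4^{-\max\{0,\,j-\beta_p\}}\big]\le2^{-j}+\sum_{i<j}2^{-i-1}4^{i-j}\le2\cdot2^{-j}.$$
For $j=j_p(Z)$, the expectation is therefore at most $4\pi_p$ if $j<J$, and at most $2/M$ otherwise.

Conditioned on $\beta_p$, the earlier entries are 4-wise independent with unchanged marginals. So the number of $q<p$ with $\beta_q>j_q(Z)$ has mean $\Lambda_p$ and fourth central moment at most $\Lambda_p+3\Lambda_p^2$. The event $E_p(Z)$ says that this number is zero. Its conditional probability is thus at most $\min\{1,4/\Lambda_p^2\}$.

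The pivots with a given value of $\lfloor\Lambda_p\rfloor$ have total $\pi_p$ at most $3/2$. Hence
$$\sum_p\Big(4\pi_p+\frac2M\Big)\min\Big\{1,\frac4{\Lambda_p^2}\Big\}\le 6\Big(2+\sum_{i\ge2}\frac4{i^2}\Big)+2\le30 .$$
By (2), $\mathbb E[\sum_p\xi_p]\le30\cdot160u/\omega=4800J$. ∎

Fix such a base vector in every stage. We now define integers $a_p$ and *floors* $f_p=u+a_p\omega$ for $p=1,2,\dots$ in order.

A cluster $Z\in\mathcal Z_\alpha$ is *alive at $p$* if $d(v_q,Z)>f_q$ for all $q<p$. A threshold is *blocked* for $p$ if it lies in $I_p(Z)$ for some $Z$ alive at $p$. Let $T_{p,j}\subseteq\Theta$ be the set of values $\theta'$ that give blocked thresholds in window $j$, and let $\varphi_p(j)=|T_{p,j}|/N$.

Let $a_p$ be the least $j$ with $\beta_p\le j<2J$ and $\varphi_p(j)\le1/2$. In this case $p$ is *light*. If no such $j$ exists, then $p$ is *heavy* and $a_p=2J$.

Since $f_q\ge u+\beta_q\omega$ within a stage, every cluster alive at $p$ satisfies $E_p(Z)$. With (3), this gives
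$$\sum_{j=\beta_p}^{2J-1}4^{\beta_p-j}\varphi_p(j)\le\xi_p.\tag{4}$$

Each window $j$ with $\beta_p\le j<a_p$ is more than half blocked. The clusters blocking these windows have $d(v_p,Z)<f_p$, so they are not alive after $p$. By (3), their diameters sum to at least $(a_p-\beta_p)\omega/2$. For heavy $p$ this is at least $u/2$. No cluster is charged twice, so (2) yields
$$\sum_{p\text{ in a stage}}(a_p-\beta_p)\le320J,\qquad\text{and the cell has at most }320\text{ heavy pivots.}\tag{5}$$

For each $p$, let $T_p$ be the set of $\theta'\in\Theta$ for which at most $320Q$ tuples $(z,Z)$, with $0\le z<Q$ and $Z\in\mathcal Z_\alpha$, satisfy $3u+(z+\theta')u/Q\in I_p(Z)$. Counting as in (3) and using (2), the average number of such tuples is at most $160Q$. Hence $|T_p|\ge N/2$.

**Good seeds.** We define good seeds from the leaves of the cell tree upward. At a leaf, every seed is good. At another cell $\alpha$, a seed $\theta$ is *good* if, for each pivot $p$, the list $\Gamma_M(\theta)$ of its stage estimates

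- every set $T_{p,j}$,
- the set $T_p$, and
- the set of good seeds of $\alpha_p$.

All these sets depend only on the cell and the sparse family. A stage involves at most $M(2J+2)\le2M^2$ of them. By (1), the fraction of seeds that are not good is at most $\sum_{\text{stages}}1/(2M)<1/2$.

So at least half of the seeds are good at every cell. If $\theta$ is good for $\alpha$, then $\Gamma_M(\theta)$ therefore contains a good seed of $\alpha_p$. It also contains an element of $T_p$.

**Lemma 19.** *Let $(\alpha,S,\theta)$ be a state with a good seed, where $\alpha=(A,\rho)$ is not a leaf. Let $P$ be a set of at most $W$ points. Then we can choose a base vector and a member of the hitting set in each stage so that the carving of $S$ satisfies the following.*

1. *At most $2^{18}$ clusters $Z\subseteq S$ with $c(Z)\le\rho$ meet more than one piece.*
2. *For each such $Z$ there is a pivot $p$ with $t_p\in I_p(Z)$ and $|t_p-d(v_p,x)|\ge u/(2Q)$ for all $x\in P$.*

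*Proof.* Use the base vectors fixed above. We specify a set of *allowed* symbols for each pivot.

*Heavy pivots.* We allow one symbol $(1,e,z)$. Since $y=1$, its threshold is $3u+(z+\theta')u/Q\ge f_p$. Choose $e$ with $\theta'\in T_p$. Then at least $Q/2$ values of $z$ give a threshold that lies in at most $640$ of the intervals $I_p(Z)$, $Z\in\mathcal Z_\alpha$. Each $x\in P$ violates the inequality in part 2 for at most one $z$. Since $Q/2>W$, we can choose $z$ to meet both requirements.

*Light pivots.* We allow every symbol with $a_p\le\beta_p+g<2J$ whose threshold is not blocked. Let $\nu_p$ be the fraction of allowed symbols. Since the seed is good, window $a_p$ alone gives
$$\nu_p\ge\frac34\cdot4^{-(a_p-\beta_p)}\Big(\frac12-\frac1{4M}\Big)\ge4^{-(a_p-\beta_p)-1}.$$
If $a_p>\beta_p$, this implies $\ln(1/\nu_p)\le3(a_p-\beta_p)$. If $a_p=\beta_p$, then $\nu_p\ge1/4$, and (4) gives
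$$1-\nu_p\le\Pr[g\ge J]+\xi_p+\frac1{4M}\le\xi_p+\frac1M .$$
In this case, $\ln(1/\nu_p)\le(1-\nu_p)/\nu_p\le4(\xi_p+1/M)$.

By Lemma 18 and (5), the product of the allowed sets of a stage has relative size $\nu$ with
$$\ln(1/\nu)\le4(4800J+1)+960J+320\ln(M^4D_MQ)=O(J).$$
So $\nu\ge M^{-\gamma}$ for an absolute constant $\gamma$, and this is the constant the algorithm uses. Each hitting set thus contains a vector of allowed symbols. Carve $S$ with these vectors. Then $t_p\ge f_p$ for all $p$.

Suppose that $Z\subseteq S$ has $c(Z)\le\rho$ and meets several pieces, the first being $C_p$. Then $d(v_q,Z)>t_q\ge f_q$ for all $q<p$, so $Z$ is alive at $p$. Also $t_p\in I_p(Z)$. Allowed thresholds of light pivots are not blocked, so $p$ is heavy. This proves part 2. Part 1 follows because $320\cdot640<2^{18}$. ∎

### B.3 Building the split tree

*Proof of Lemma 4.* The running time is given by Lemma 17. We construct the tree from the root downward, starting with a root state whose seed is good. Each state $((A,\rho),S,\theta)$ that we reach will have a good seed and satisfy the following invariant:

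> At most $W$ clusters of cost at most $\rho$ cross $S$.

This holds for $S=X$. At a state whose cell is not a leaf, let $P$ contain one point from each of these clusters, and carve $S$ by Lemma 19. Continue with each nonempty piece $C_p$, using a good seed of $\alpha_p$ from $\Gamma_M(\theta)$. The enumeration creates all these states.

To verify the invariant, consider a path of sets $X=S_0\supseteq\dots\supseteq S_\ell$ with scales $\rho_i=2^{-i}\Delta$, and assume that it holds above $S_\ell$. Let $Z$ cross $S_\ell$, with $c(Z)\le\rho_\ell$. Its *level* is the largest $i$ with $Z\subseteq S_i$, so $i<\ell$. Then $Z$ meets several pieces of $S_i$. By Lemma 19, each level accounts for at most $2^{18}$ such clusters.

Let $Z$ and $Z'$ be two such clusters, with levels $i<i'$. Then $Z$ crosses $S_{i'}$, so a point $x\in Z$ belonged to $P$ when $S_{i'}$ was carved. By Lemma 19, some pivot $p$ of that carving has
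$$t_p\in I_p(Z')\qquad\text{and}\qquad|t_p-d(v_p,x)|\ge\frac{\rho_{i'}}{32Q}.$$

Both clusters meet $S_\ell$ and have diameter at most $2\rho_\ell$. Hence every point of $Z'$ is within distance $5\rho_\ell$ of $x$. Since $t_p$ lies between the distances from $v_p$ to two points of $Z'$, we get $|t_p-d(v_p,x)|\le5\rho_\ell$. Therefore
$$2^{\ell-i'}\le160Q<2^{34}.$$
So apart from the smallest level, only the levels $\ell-33,\dots,\ell-1$ occur. The number of clusters is at most $34\cdot2^{18}<W$, which proves the invariant.

Finally, replace each carving by its chain of triples $(R_p,C_p,R_{p+1})$, omitting those with an empty part. This gives a split tree with splits from $\mathcal D$.

Consider one of these splits, arising from the carving of $S$ at scale $\rho\ge\operatorname{diam}(R_p)$. A cluster of cost at most $\rho$ that crosses $C_p$ or $R_{p+1}$ either crosses $S$, or lies in $S$ and meets several pieces. There are at most $W+2^{18}\le2^{25}$ such clusters. ∎
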